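# SHARP BOUNDS ON THE COST OF A SIMPLE SHAPE IN THE PLANAR GENERALIZED WEBER PROBLEM

Claude

*Autonomous unpublished manuscript*

Abstract. – *A facility of prescribed area, carrying the uniform distribution, is to be placed in the plane so as to minimize the expected distance to a compactly supported demand. We determine how much can be gained, at most, by leaving its shape free. For every gauge, the best centrally symmetric facility costs at most $3/(2\sqrt2)\approx1.061$ times the optimum, with equality exactly when the unit ball is a triangle and the demand is a single point. The best ellipse costs at most $3/\sqrt{2\pi}\approx1.197$ times the optimum, and no smaller constant is valid for all gauges. For the $l_1$ norm and rectangles parallel to the axes, the sharp constant is again $3/(2\sqrt2)$. The first two bounds rest on inequalities for plane convex bodies, which are also proved here.*

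Keywords: Location theory, regional facilities, optimal shape, worst-case bounds.

## 1. INTRODUCTION

Location models with regional demand go back at least to Love [15], and Drezner [9] gave the facility an area as well. Carrizosa, Conde, Muñoz-Márquez and Puerto [7] unified these models in the Generalized Weber problem, in which a region of given shape is translated so as to minimize the expected gauge distance to the demand. Among the questions they left open is that of the optimal shape when only the area is fixed.

Carrizosa, Muñoz-Márquez and Puerto [8] later optimized the proportions of a rectangular facility together with its position. Puerto and Rodríguez-Chía [17] described the solution set of the single facility problem with average distances. Bender, Bender, Demaine and Fekete [4] studied a related free-shape problem, in which both ends of the trip lie in the unknown region.

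It is easy to see that an optimal free shape is given by a level set of the expected distance. The facilities used in the models above, however, are circles and rectangles. This raises a quantitative question: how far can the optimal value over a class of simple shapes be improved by allowing all shapes? We know of no earlier answer, and we obtain the following suprema of the ratio between the two optimal values. They are taken over all areas and all compactly supported demands in the plane.

| Class of facilities | Distances | Supremum of the ratio |
|---|---|---|
| centrally symmetric sets | all gauges | $3/(2\sqrt2)=1.0606\ldots$ |
| ellipses | all gauges | $3/\sqrt{2\pi}=1.1968\ldots$ |
| rectangles parallel to the axes | $l_1$ norm | $3/(2\sqrt2)$ |

The triangular gauge of [7, Example 4.1] turns out to be extremal for the first line.

The closest geometric results concern inscribed figures. A plane convex body contains a centrally symmetric set with $2/3$ of its area (Besicovitch [5]) and an ellipse with $\pi/(3\sqrt3)$ of its area. The latter fraction is $\pi/4$ for symmetric bodies (*see* Ball [2, 3]). These results do not control mean costs, since a part of a facility may have a larger mean cost than the whole. Moreover, the constants they suggest by scaling, $1.224\ldots$ and $1.286\ldots$, are larger than the true ones.

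We prove two other inequalities instead. The first says that a plane convex body has a harmonic symmetral with at least $8/9$ of its area. Harmonic means of convex bodies are due to Firey [12], and inclusions between such symmetrals are studied in [6]. The second extends the fraction $\pi/4$ from areas to integrals of nonnegative even concave functions. A different functional version of the inscribed ellipsoid appears in [1].

The paper is organized as follows. Section 2 states the model. Section 3 gives the scaling and duality properties on which the bounds depend. Sections 4, 5 and 6 treat the three classes of shapes, and Section 7 lists some remaining questions.

## 2. FORMULATION AND NOTATION

A convex body is a compact convex set with nonempty interior. We write $|\cdot|$ for area and vol for volume in $\mathbb R^3$. Let $\gamma$ be a gauge in $\mathbb R^2$, that is, the Minkowski functional of a convex body $B$ having the origin in its interior. Let $P$ be a probability measure on a compact set $D$. As in [7], put

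$$\psi(x)=\int_D\gamma(x-d)\,dP(d).$$

The cost of a compact facility $F$ of positive area is

$$\nu(F)=\frac1{|F|}\int_F\psi(x)\,dx .$$

For a uniform facility, the problem of [7] is to minimize $\nu$ over the translates of one set. Given $A>0$ and a class $\mathcal C$ of compact sets, we consider

$$V_{\mathcal C}(A)=\inf\{\nu(F):F\in\mathcal C,\ |F|=A\}.$$

We write $V(A)$ when all compact sets are allowed. The other classes are

$\mathcal S$ = the compact sets symmetric about some point,

$\mathcal E$ = the ellipses,

$\mathcal R$ = the rectangles with sides parallel to the axes.

In the notation of [7] these are the models $U/G/1/\mathcal C/D/\gamma$, where the fourth entry is now a class of shapes.

All these classes are invariant under translations. We therefore assume throughout that **the mean of $P$ is the origin**. We also use

$$t_0=\min\psi,\qquad K_t=\{x:\psi(x)\le t\},\qquad \psi_c(z)=\tfrac12\big(\psi(c+z)+\psi(c-z)\big).$$

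The function $\psi$ is convex and has compact level sets [7]. Hence $\psi_c$ is even and convex, and $\psi_c\ge\psi(c)$. If $S$ is symmetric about $c$, then $\int_S\psi=\int_{S-c}\psi_c$.

## 3. PROPERTIES

PROPERTY 3.1: *For all $x\in\mathbb R^2$ and $\lambda\ge1$,*

$$\gamma(x)\le\psi(x)\le\gamma(x)+\psi(0),\qquad\psi(\lambda x)\le\lambda\psi(x).$$

*In particular $\nu(\lambda F)\le\lambda\nu(F)$. For $\mathcal C=\mathcal S,\mathcal E,\mathcal R$, the function $V_{\mathcal C}$ is nondecreasing.*

*Proof:* The first inequality is Jensen's, and the second is the triangle inequality. Next,

$$\psi(\lambda x)\le\psi(x)+(\lambda-1)\gamma(x)\le\lambda\psi(x).$$

Finally, $\psi_c$ is nondecreasing along rays from the origin. Thus shrinking a symmetric set towards its center does not increase its cost. □

For a point demand all the optimal values are proportional to $\sqrt A$. Since $\psi-\gamma$ is bounded, for any fixed $P$ the ratio $V_{\mathcal C}(A)/V(A)$ tends, as $A\to\infty$, to its value for a point demand. Consequently, the constants shown below to be sharp remain sharp for absolutely continuous demands.

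PROPERTY 3.2: *Let $A_0=|K_{t_0}|$. If $A\le A_0$, then $V(A)=t_0$. If $A\ge A_0$, there is $t>0$ with $|K_t|=A$, and $V(A)=\nu(K_t)$. For $\mathcal C=\mathcal S,\mathcal E,\mathcal R$, the value $V_{\mathcal C}(A)$ is attained by a convex body.*

*Proof:* The first assertion is clear. The second is the bathtub principle [14, Theorem 1.14]. Indeed, $|K_t|$ is continuous and unbounded on $[t_0,\infty)$, and $\int_F(t-\psi)\le\int_{K_t}(t-\psi)$ for every $F$. One has $t>0$ because $K_t\subset tB$.

The same argument, applied to $\psi_c$, shows that only convex members of $\mathcal S$ need be considered. If $F$ is convex and $y\in F$, then $F\supset(y+F)/2$, so

$$\int_F\|x\|_2\,dx\ \ge\ \frac18\int_F\|y+x\|_2\,dx\ \ge\ \frac18\Big(|F|\,\|y\|_2-\int_F\|x\|_2\,dx\Big).$$

Thus $\|y\|_2$ is at most 9 times the mean of $\|\cdot\|_2$ over $F$. As $\psi\ge\gamma$, convex facilities of bounded cost lie in a bounded set. Blaschke's selection theorem [18] then gives a minimizer. □

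For $A<A_0$ we have $V_{\mathcal C}(A)/V(A)\le V_{\mathcal C}(A_0)/V(A_0)$. In proving upper bounds for this ratio we may therefore assume that $A=|K_t|$.

We now attach a multiplier to the area constraint. For $T\ge t_0$ let

$$\Phi(T)=\sup_{S\in\mathcal S}\int_S(T-\psi)=\max_{c\in K_T}\int_{\mathbb R^2}(T-\psi_c)_+ .$$

The maximum exists by continuity and compactness. If it is attained at $c$, the supremum is attained by $S_T=c+\{\psi_c\le T\}$.

Let $\Gamma\subset\mathbb R^3$ be the epigraph of $\psi$. For $q=(c,T)$, the set $\Gamma\cap(2q-\Gamma)$ consists of the points $(c+z,s)$ with $\psi(c+z)\le s\le2T-\psi(c-z)$. Hence

$$\Phi(T)=\frac12\max_{c\in\mathbb R^2}\operatorname{vol}\big(\Gamma\cap(2q-\Gamma)\big),\qquad q=(c,T).\tag{1}$$

These intersections are Macbeath regions. Their concavity property, used in the next proof, is classical [10, 16].

PROPERTY 3.3: *For every $A>0$ there are a number $T\ge t_0$ and a convex body $S$ of area $A$, symmetric about a point $c$, such that*

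$$V_{\mathcal S}(A)=\nu(S)=T-\frac{\Phi(T)}A,\qquad \psi_c\le T\ \text{ on }S-c,\qquad T\le\frac32\,\nu(S).$$

*Proof:* For $q\in\Gamma$ the set $M(q)=\Gamma\cap(2q-\Gamma)$ is nonempty, compact and convex. For $q,q'\in\Gamma$ and $0\le\lambda\le1$,

$$M((1-\lambda)q+\lambda q')\supset(1-\lambda)M(q)+\lambda M(q').$$

By (1) and the Brunn–Minkowski inequality [18], $\Phi^{1/3}$ is concave on $[t_0,\infty)$. On the other hand $\Phi$ is convex, being a supremum of affine functions, and it is positive on $(t_0,\infty)$. Its one-sided derivatives must therefore agree, so $\Phi$ is continuously differentiable on $(t_0,\infty)$.

The affine function associated with $S_T$ supports $\Phi$ at $T$, whence $\Phi'(T)=|S_T|$. Also $\Phi'$ is unbounded, because $\mathcal S$ contains sets of arbitrarily large area.

If $A>\Phi'(t_0+)$, choose $T$ with $\Phi'(T)=A$ and take $S=S_T$. Every $S'\in\mathcal S$ of area $A$ satisfies $A(T-\nu(S'))\le\Phi(T)$, with equality for $S$. This gives the first two assertions.

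If $A\le\Phi'(t_0+)$, then $|S_T|\ge A$ for all $T>t_0$. By Property 3.1, $V_{\mathcal S}(A)\le\nu(S_T)\le T$, so $V_{\mathcal S}(A)=t_0$. Take $T=t_0$ and a convex minimizer $S$. Then $\psi=t_0$ on $S$ and $\Phi(t_0)=0$, so the first two assertions hold again.

In both cases, testing $\Phi(T)$ with $\lambda S$ gives

$$\lambda^2\big(T-\lambda\nu(S)\big)\le T-\nu(S),\qquad\lambda\ge1 .$$

Differentiating at $\lambda=1$ yields $2T\le3\nu(S)$. □

## 4. THE $U/G/1/\mathcal S/D/\gamma$ MODEL

Let $K$ be a plane convex body, $p$ an interior point of $K$, and $g$ the gauge with unit ball $K-p$. The *harmonic symmetral* of $K$ at $p$ is

$$H(K,p)=\{z:g(z)+g(-z)\le2\}.$$

We estimate its area at the point used by Besicovitch for his bound $2/3$.

THEOREM 4.1: *Every plane convex body $K$ has an interior point $p$ with $|H(K,p)|\ge\frac89|K|$. If $K$ is not a triangle, $p$ can be chosen so that the inequality is strict.*

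*Proof:* There is an affine image of a regular hexagon with all its vertices on the boundary of $K$ [5]. Let $p$ be its center, which we take as the origin in this proof. Its vertices $a_i$, indexed cyclically modulo 6, satisfy

$$a_{i+3}=-a_i,\qquad a_{i+1}-a_i=a_{i+2},\qquad g(a_i)=1 .$$

For $0\le s\le1$ put $\alpha_i(s)=g((1-s)a_i+sa_{i+1})$. This function is convex and equals 1 at both ends. It is 1-Lipschitz, since $g(\pm a_{i+2})=1$. Thus $\max(s,1-s)\le\alpha_i(s)\le1$.

The number $\Delta=|\det(a_i,a_{i+1})|$ does not depend on $i$. The part of $K$ in the cone spanned by $a_i,a_{i+1}$ has area $\frac\Delta2\int_0^1\alpha_i^{-2}$. For $H(K,p)$ the same formula holds with $(\alpha_i+\alpha_{i+3})/2$ in place of $\alpha_i$. Therefore

$$|H(K,p)|-\frac89|K|=\frac{4\Delta}9\sum_{i=1}^3\int_0^1\left(\frac9{(\alpha_i+\alpha_{i+3})^2}-\frac1{\alpha_i^2}-\frac1{\alpha_{i+3}^2}\right)ds.\tag{2}$$

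For $0<x\le y$, the expression $9(x+y)^{-2}-x^{-2}-y^{-2}$ decreases in $y$, because $(x+y)^3<9y^3$. Hence the $i$-th integrand is at least $f(\mu(s))$, where

$$\mu=\min(\alpha_i,\alpha_{i+3}),\qquad f(x)=\frac9{(1+x)^2}-\frac1{x^2}-1 .$$

On $[\frac12,1]$ we have $f''(x)=54(1+x)^{-4}-6x^{-4}<0$. Moreover $f(1)=\frac14$ and $\int_{1/2}^1f=0$.

Let $r=\min\mu\ge\frac12$. If $f(r)>0$, then $f(\mu)>0$ everywhere by concavity, and the integral is positive. If $f(r)\le0$, concavity gives $f\ge f(r)$ on $[r,1]$ and $f<f(r)$ on $[\frac12,r)$. The function $\mu$ goes from 1 to $r$ and back to 1, with $|\mu'|\le1$ almost everywhere. So

$$\int_0^1\big(f(\mu)-f(r)\big)\,ds\ge\int_0^1\big(f(\mu)-f(r)\big)|\mu'|\,ds\ge2\int_r^1\big(f(x)-f(r)\big)\,dx .$$

Using $\int_{1/2}^1f=0$, this becomes

$$\int_0^1f(\mu)\,ds\ge2\int_{1/2}^r\big(f(r)-f(x)\big)\,dx\ge0,$$

and the last inequality is strict unless $r=\frac12$. Thus (2) is nonnegative.

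Suppose that (2) vanishes. Then $r=\frac12$ for each $i$, and this value can only be taken at $s=\frac12$. Put $y_i=a_i+a_{i+1}$. It follows that $K$ contains one point of each opposite pair $y_i,y_{i+3}$. It cannot contain two consecutive points, because $y_{i-1}+y_i=3a_i$. After relabelling, $K$ contains $y_1,y_3,y_5$.

Each side of this triangle has a boundary point of $K$ in its relative interior; for instance $a_2=(2y_1+y_3)/3$. The three sides therefore lie on supporting lines of $K$, and $K$ is this triangle. □

THEOREM 4.2: *For every gauge $\gamma$, every compactly supported $P$ and every $A>0$,*

$$V_{\mathcal S}(A)\le\frac3{2\sqrt2}\,V(A).$$

*Equality holds if and only if $B$ is a triangle and $P$ is concentrated at one point.*

*Proof:* We may assume that $A=|K|$, where $K=K_t$ and $t>0$. This also covers the necessity of the equality conditions, since equality at some $A<A_0$ would imply equality at $A_0$.

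We compare the epigraph $\Gamma$ with the convex cone

$$C=\{\lambda(x,t):x\in K,\ \lambda\ge0\}.$$

The origin need not belong to $K$, so $C$ need not be an epigraph.

If $x\in K$ and $\lambda\ge1$, then $\psi(\lambda x)\le\lambda t$. Thus the part of $C$ at heights at least $t$ is contained in $\Gamma$. If $\psi(x)\le s$ with $0<s\le t$, then $\psi(tx/s)\le t$; and $\psi(x)=0$ forces $x=0$. Thus the part of $\Gamma$ at heights at most $t$ is contained in $C$. Consequently $Z=C\setminus\Gamma$ has volume

$$\operatorname{vol}(Z)=\frac{tA}3-\int_K(t-\psi)=A\Big(V(A)-\frac{2t}3\Big).\tag{3}$$

In particular $2t/3\le V(A)$.

Choose $p$ as in Theorem 4.1 and write $|H(K,p)|=\kappa A$, so that $\kappa\ge\frac89$. Let $T$ be given by Property 3.3, and put $q=(Tp/t,\,T)$. The linear map $(z,\lambda)\mapsto(z+\lambda p,\lambda t)$ has determinant $t$. It sends the epigraph of the gauge $g$ of $K-p$ onto $C$, and it sends $(0,T/t)$ to $q$. Hence

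$$\frac12\operatorname{vol}\big(C\cap(2q-C)\big)=t\int\Big(\frac Tt-\frac{g(z)+g(-z)}2\Big)_+dz=\frac{\kappa AT^3}{3t^2}.$$

A point of $C\cap(2q-C)$ which lies neither in $Z$ nor in $2q-Z$ belongs to $\Gamma\cap(2q-\Gamma)$. By (1),

$$\Phi(T)\ge\frac{\kappa AT^3}{3t^2}-\operatorname{vol}(Z).$$

The maximum of $T-\kappa T^3/(3t^2)$ over $T\ge0$ is $2t/(3\sqrt\kappa)$. Property 3.3 and (3) now give

$$\begin{aligned}V_{\mathcal S}(A)&\le T-\frac{\kappa T^3}{3t^2}+V(A)-\frac{2t}3\ \le\ V(A)+\frac{2t}3\Big(\frac1{\sqrt\kappa}-1\Big)\\&\le V(A)+\frac{2t}3\Big(\frac3{2\sqrt2}-1\Big)\ \le\ \frac3{2\sqrt2}\,V(A).\end{aligned}$$

If equality holds, then $\kappa=\frac89$, so $K$ is a triangle, and $\operatorname{vol}(Z)=0$. Since $\Gamma$ is closed and $C$ is the closure of its interior, $Z$ is empty. Hence $\psi(0)=0$, which means that $P$ is concentrated at the origin. Then $B=K/t$ is a triangle.

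Conversely, let $\psi=\gamma$ and let $B$ have vertices $b_1,b_2,b_3$. By Property 3.2, $V(A)=\frac23\sqrt{A/|B|}$. The cone $\Gamma$ is spanned by the vectors $(b_i,1)$, whose determinant has absolute value $2|B|$. For $q\in\Gamma$ of height $T$, write $2q=\sum s_i(b_i,1)$, where $s_i\ge0$ and $\sum s_i=2T$. Then $\Gamma\cap(2q-\Gamma)$ is a parallelepiped of volume

$$2|B|\,s_1s_2s_3\le2|B|(2T/3)^3 .$$

So $\Phi(T)\le8|B|T^3/27$, and every $S\in\mathcal S$ of area $A$ satisfies $\nu(S)\ge T-8|B|T^3/(27A)$ for all $T\ge0$. Taking $T^2=9A/(8|B|)$ gives $\nu(S)\ge\frac3{2\sqrt2}V(A)$. □

*Example 4.1:* Take the gauge of [7, Example 4.1], for which $b_1=(-1,-1)$, $b_2=(1,-1)$ and $b_3=(0,1)$. Let the demand be at the origin and let $A=4$. The optimal facility is the triangle $\sqrt2B$, with cost $2\sqrt2/3$.

The hexagon $[0,b_1]+[0,b_2]+[0,b_3]$ also has area 4. It is the union of three parallelograms $\{sb_i+s'b_j:0\le s,s'\le1\}$, on each of which $\gamma=s+s'$. Its cost is therefore 1, and by Theorem 4.2 no centrally symmetric facility does better.

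## 5. THE $U/G/1/\mathcal E/D/\gamma$ MODEL

We pass from an optimal symmetric facility to an ellipse by means of the following inequality. For constant $\theta$ it is the classical bound recalled in the Introduction, in which parallelograms give equality.

THEOREM 5.1: *Let $S$ be a plane convex body symmetric about the origin, and let $J$ be the ellipse of largest area contained in $S$. For every continuous, even and concave function $\theta:S\to[0,\infty)$,*

$$\int_J\theta\ \ge\ \frac\pi4\int_S\theta .$$

*Proof:* After a linear map, $J$ is the unit disc. For a convex body $L\subset S$ symmetric about the origin, put

$$N(L)=\frac4\pi|L\cap J|-|L|,\qquad k=\frac4\pi-1 .$$

The quantity $N(L)$ can be negative, as happens for a thin strip along the diagonal of a square. We shall bound it below in terms of the inradius of $L$, and then integrate over the level sets of $\theta$.

**Step 1. A weight on the unit circle.** By John's theorem [13], there are finitely many unit vectors $u_j$ on the boundary of $S$, and numbers $c_j>0$, such that $\sum c_j\langle u_j,x\rangle^2=\|x\|_2^2$ for all $x$. In particular $\sum c_j=2$. Consecutive points among the $\pm u_j$ are at most $\pi/2$ apart. Otherwise the midpoint $v$ of a longer gap would satisfy $\langle u_j,v\rangle^2<\frac12$ for every $j$, contradicting the identity.

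Cut the circle at the points $\pm u_j$ and at the midpoints between consecutive ones. Call the resulting arcs *elementary*. Each has a length $\alpha\le\pi/4$ and has one of the $\pm u_j$ as an end. At angular distance $x$ from that end, define

$$e=\tan^2x+\frac4\pi-\frac{\tan\alpha}\alpha\ \ge\ \tan^2x .$$

The mean of $e$ on every elementary arc is $k$. The tangents to the disc at the $\pm u_j$ support $S$. Hence the radial function $\rho$ of $L$ satisfies $\rho\le1/\cos x$, and so $\rho^2-1\le e$.

We need two estimates for an arbitrary arc $I$ of length $\ell$:

$$\int_I(e-k)\ge-\frac{2k}3,\tag{4}$$

$$\int_Ie\ge k(\ell-\sin\ell)\qquad\text{if }\ell\le\frac\pi2 .\tag{5}$$

On an elementary arc, $e$ increases with $x$ and has mean $k$. Thus

$$0\ge\int_0^x(e-k)\ge\tan x-(1+k)x\ge-\eta,\qquad\eta=(1+k)\arctan\sqrt k-\sqrt k .$$

We have $0.273<k<0.274$. The alternating series

$$(1+y^2)\arctan y-y=\frac{2y^3}3-\frac{2y^5}{15}+\frac{2y^7}{35}-\cdots$$

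then gives

$$\eta\le\frac k3\,\sqrt k\,\Big(2-\frac{2k}5+\frac{6k^2}{35}\Big)<\frac k3\,(0.524)(1.904)<\frac k3 .$$

So the primitive of $e-k$ which vanishes at the cut points has absolute value at most $k/3$. This proves (4).

For $1\le\ell\le\pi/2$, (5) follows from (4), since $\sin\ell>\frac23$. Let $\ell\le1$. The arc $I$ consists of whole elementary arcs, of total length $z$, and of at most two partial ones, of lengths $x$ and $y$. Using $\tan^2s\ge s^2$ and $\frac14<k<\frac12$, we obtain

$$\int_Ie\ \ge\ kz+\frac{x^3+y^3}3\ \ge\ kz+\frac{(\ell-z)^3}{12}\ \ge\ \frac{\ell^3}{12}+z\Big(k-\frac{\ell^2}4\Big)\ \ge\ \frac{k\ell^3}6\ \ge\ k(\ell-\sin\ell).$$

**Step 2. A bound for one set.** Let $w=\min\rho\in(0,1]$ be the inradius of $L$. We claim that

$$N(L)\ge h(w):=2k\Big(w\sqrt{1-w^2}-\frac13\Big),\qquad\text{and}\qquad N(L)\ge0\ \text{ if }w\ge\frac12 .\tag{6}$$

In polar coordinates,

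$$N(L)=\frac12\int\big((1+k)\min(\rho,1)^2-\rho^2\big).$$

The integrand equals $k\rho^2$ on the open set $G=\{\rho<1\}$, and it is at least $k-e$ elsewhere. Since $k-e$ has integral zero over the circle,

$$N(L)\ge\frac12\int_G(e-k+k\rho^2).$$

If $G$ is empty, then $w=1$ and (6) follows. If $G$ is the whole circle, then $N(L)=k|L|\ge k\pi w^2$, and (6) follows from $\pi w^2\ge2w-\frac23$.

In the remaining case $G$ is a union of disjoint open arcs, which occur in antipodal pairs. Choose one arc $I$ from each pair. The chosen arcs have total length at most $\pi$, and

$$N(L)\ge\sum_IN_I,\qquad N_I=\int_I(e-k+k\rho^2).$$

Both ends of an arc $I$ of length $\ell$ belong to $L$. So $L$ contains the triangle they form with the origin, which gives

$$\int_I\rho^2\ge\sin\ell,\qquad\rho\ge\cos(\ell/2)\ \text{ on }I .$$

By (5), $N_I\ge0$ whenever $\ell\le\pi/2$. The set $L$ also contains the point at distance $w$ from the origin on the bisector of $I$. Hence $\int_I\rho^2\ge2w\sin(\ell/2)$, and (4) gives

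$$N_I\ge2k\Big(w\sin\frac\ell2-\frac13\Big).\tag{7}$$

If $w\ge\frac12$ and $\ell>\pi/2$, the right side is positive. This proves the second part of (6).

For the first part, let $I$ be a longest chosen arc and $\ell$ its length. All the other chosen arcs have length at most $\pi/2$, so $N(L)\ge N_I$. The minimum of $\rho$ is attained on an arc no longer than $I$, so $w\ge\cos(\ell/2)$. Thus $\sin(\ell/2)\ge\sqrt{1-w^2}$, and (7) completes the proof of (6).

**Step 3. Integration over the levels.** Put $\tilde h=h$ on $[0,\frac12]$ and $\tilde h=\max(h,0)$ on $(\frac12,1]$. By (6), $N(L)\ge\tilde h(w)$. The function $h$ increases on $[0,\frac12]$ and has a zero $w_0\in(0,\frac12)$. Hence $\tilde h\le0$ on $[0,w_0]$ and $\tilde h\ge0$ on $[w_0,1]$. Moreover,

$$\int_0^1\tilde h\ge\int_0^1h=0 .$$

We may assume that $\max\theta=\theta(0)=1$. For $0\le s<1$, the set $L_s=\{\theta\ge s\}$ is a symmetric convex body containing $(1-s)S$. Its inradius $w(s)$ is nonincreasing, and it is concave because $\theta$ is. It is continuous on $[0,1)$, with $w(0)=1$. We have

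$$\frac4\pi\int_J\theta-\int_S\theta=\int_0^1N(L_s)\,ds\ge\int_0^1\tilde h(w(s))\,ds .$$

If $w(s)\ge w_0$ for all $s$, we are done. Otherwise choose $s_0\in(0,1)$ with $w(s_0)=w_0$, and let $-b<0$ be a supergradient of $w$ at $s_0$.

Almost everywhere before $s_0$ one has $|w'|\le b$ and $\tilde h(w)\ge0$. Almost everywhere after $s_0$ one has $|w'|\ge b$ and $\tilde h(w)\le0$. Since $w(1-)\le w_0$, it follows that

$$b\int_0^1\tilde h(w)\,ds\ \ge\ \int_0^1\tilde h(w)\,|w'|\,ds=\int_{w(1-)}^1\tilde h\ \ge\ \int_0^1\tilde h\ \ge\ 0 .\qquad\square$$

THEOREM 5.2: *For every gauge $\gamma$, every compactly supported $P$ and every $A>0$,*

$$V_{\mathcal E}(A)\le\frac2{\sqrt\pi}\,V_{\mathcal S}(A)\qquad\text{and}\qquad V_{\mathcal E}(A)\le\frac3{\sqrt{2\pi}}\,V(A).$$

*Neither constant can be replaced by a smaller one valid for all gauges.*

*Proof:* Take $S$, $c$ and $T$ from Property 3.3. Let $J$ be the largest ellipse in $S$, which is centered at $c$, and put $u=\sqrt{\pi A/(4|J|)}$. Theorem 5.1, applied on $S-c$ with $\theta=1$ and with $\theta=T-\psi_c$, gives

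$$u\le1,\qquad T-\nu(J)\ge u^2\big(T-\nu(S)\big).$$

Since $T\le\frac32\nu(S)$,

$$\nu(J)\le\nu(S)+(1-u^2)\big(T-\nu(S)\big)\le\frac{3-u^2}2\,\nu(S).$$

Let $\lambda=\sqrt{A/|J|}=2u/\sqrt\pi$. Then $\lambda\ge1$, and $\lambda J$ has area $A$. By Property 3.1,

$$V_{\mathcal E}(A)\le\lambda\,\nu(J)\le\frac2{\sqrt\pi}\cdot\frac{3u-u^3}2\,\nu(S)\le\frac2{\sqrt\pi}\,V_{\mathcal S}(A).$$

The second inequality now follows from Theorem 4.2.

For sharpness, let the demand be at the origin, let $A=1$, and consider the triangular gauges

$$\gamma_m(x)=\max(x_1+x_2,\,-mx_1,\,-mx_2),\qquad m=1,2,\ldots$$

The square $[0,1]^2$ shows that $V_{\mathcal S}(1)\le1$. The triangle $\{x\ge0,\ x_1+x_2\le\sqrt2\}$ shows that $V(1)\le2\sqrt2/3$. It therefore suffices to prove that the lower limit $v$ of $V_{\mathcal E}(1)$, as $m\to\infty$, is at least $2/\sqrt\pi$.

The optimal ellipses have cost at most $2/\sqrt\pi$, and $\gamma_m\ge\gamma_1$. As in Property 3.2, they lie in a bounded set. Along a subsequence their costs tend to $v$ and they converge to an ellipse $E$ of area 1.

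Since $\gamma_m$ is nondecreasing in $m$, the mean of each $\gamma_m$ over $E$ is at most $v$. Letting $m\to\infty$ shows that $E$ lies in the positive quadrant. If $(c_1,c_2)$ is its center, then $E\subset[0,2c_1]\times[0,2c_2]$, and so $1=|E|\le\pi c_1c_2$. Hence

$$v\ge c_1+c_2\ge\frac2{\sqrt\pi}.\qquad\square$$

## 6. THE $U/G/1/\mathcal R/D/l_1$ MODEL

We finally consider the rectangles and the norm of [7, Section 5], with the proportions of the facility left free as in [8]. Here the two coordinates can be rearranged separately.

THEOREM 6.1: *If $\gamma$ is the $l_1$ norm, then for every compactly supported $P$ and every $A>0$,*

$$V_{\mathcal R}(A)\le\frac3{2\sqrt2}\,V(A).$$

*Equality holds when $P$ is concentrated at one point.*

*Proof:* Again assume that $A=|K_t|$. Write $\psi(x)=f_1(x_1)+f_2(x_2)$, with each $f_i$ convex and coercive. For $s\ge0$ put

$$f_i^*(s)=\min_{a\in\mathbb R}\,\max\big(f_i(a),f_i(a+s)\big).$$

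This function is convex and nondecreasing. One has $f_i^*(s)\le\tau$ exactly when $\{f_i\le\tau\}$ contains an interval of length $s$. Thus $f_i$ on $\mathbb R$ and $f_i^*$ on $[0,\infty)$ are equimeasurable. Consequently the set

$$K^*=\{s\in[0,\infty)^2:f_1^*(s_1)+f_2^*(s_2)\le t\}$$

has area $A$. If $(X_1,X_2)$ is uniform on $K^*$, then

$$V(A)=\mathbb Ef_1^*(X_1)+\mathbb Ef_2^*(X_2).$$

Each $X_i$ has a nonincreasing density on $[0,\infty)$. By Khinchine's representation [11, Section V.9], it is distributed as $UY_i$, where $U$ is uniform on $[0,1]$ and independent of $Y_i\ge0$. Put $\ell_i=\mathbb EY_i=2\,\mathbb EX_i$. Jensen's inequality gives

$$\mathbb Ef_i^*(X_i)\ge\mathbb Ef_i^*(\ell_iU).$$

The right side is the mean of $f_i$ over an interval $I_i$ of length $\ell_i$, chosen between $\{f_i<f_i^*(\ell_i)\}$ and $\{f_i\le f_i^*(\ell_i)\}$. Hence $\nu(I_1\times I_2)\le V(A)$.

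The mean of $s_1/\ell_1+s_2/\ell_2$ over $K^*$ equals 1. Among the subsets of the quadrant with area $A$, this mean is least for the triangle $\{s\ge0:s_1/\ell_1+s_2/\ell_2\le r\}$ with $r^2\ell_1\ell_2=2A$, where it equals $2r/3$. So $r\le\frac32$, that is, $\ell_1\ell_2\ge\frac89A$. By Property 3.1,

$$V_{\mathcal R}(A)\le\frac3{2\sqrt2}\,V_{\mathcal R}\big(\tfrac89A\big)\le\frac3{2\sqrt2}\,\nu(I_1\times I_2)\le\frac3{2\sqrt2}\,V(A).$$

For a point demand, $V(A)=\sqrt{2A}/3$. A rectangle with sides $a,b$ and area $A$ costs at least $(a+b)/4\ge\sqrt A/2$. This gives equality. □

## 7. CONCLUDING REMARKS

For a uniform facility of given area in the plane, the best centrally symmetric shape exceeds the optimal cost by less than 6.1%, and the best ellipse by less than 19.7%, whatever the gauge and the compactly supported demand. In each of the three models considered, the supremum of the ratio is already reached or approached with a point demand.

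The extremal gauges of Sections 4 and 5 are asymmetric. The bounds of those sections hold for norms too, but we have not determined the best constants for norms alone. We also leave open the best constant for parallelograms under general gauges, and the corresponding questions in higher dimensions, since the proofs of Theorems 4.1 and 5.1 are planar.
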